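# ProMD: Near-Optimal Regret for Adversarial MDPs from Anonymous Visit Counts

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider adversarial Markov decision processes with unknown transitions in which the learner is not shown its trajectories. It runs one policy for a block of $m$ episodes, and then learns only how often each state-action pair was visited and the total loss incurred there. For horizon $L$, $X$ states, at most $S$ states per layer, $A$ actions, and $T\ge\mathrm{poly}(X,A,m)$ episodes, we show that the minimax regret is
$$\widetilde\Theta\Big(L\sqrt{XA\min\{m,S\}\,T}+L\sqrt{mT}\Big).$$
The case $m=1$ is the rate recently obtained by Zhang (2026) and Li and Tsuchiya (2026). The second term is the usual cost of batching. The first shows that anonymity costs a factor $\sqrt m$ until a block is as large as a layer, and nothing more afterwards. The upper bound is attained by Probed Occupancy Mirror Descent (ProMD), an efficient algorithm that recovers the effect of an action by imposing the same random choices on a whole block.

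## 1 Introduction

This paper concerns online learning in episodic Markov decision processes (MDPs) whose losses are chosen by an adversary and whose transition is fixed but unknown. The learner selects policies and competes with the best single policy in hindsight. In the standard model it observes every trajectory, along with the losses on it. We ask how much of this observation is needed.

Let $L$ be the horizon, and let $X$, $A$, and $T$ count the states, actions, and episodes. With a known transition, the minimax regret is $\widetilde\Theta(\sqrt{LXAT})$ (Zimin and Neu, 2013). With an unknown transition, UOB-REPS (Jin et al., 2020) attains $\widetilde{\mathcal O}(LX\sqrt{AT})$, against a lower bound of $\Omega(L\sqrt{XAT})$ (Jin et al., 2018; Domingues et al., 2021). Kulkarni et al. (2026) traded the extra $\sqrt X$ for powers of $L$. Zhang (2026) and Li and Tsuchiya (2026) then closed the gap.

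Zhang's algorithm, B²OMD, keeps its policy fixed for blocks of $\Theta(X/L)$ episodes. It builds its loss and value estimates from totals of visits and losses. Only its transition counts and successor sums use which state followed which within an episode. These links are exactly what is lost when a policy is deployed on a population and the outcome is reported as a census, for instance to protect privacy. This suggests the following question:

> *What is the minimax regret when the learner sees only the visit counts and loss totals of each block of $m$ episodes?*

**Contributions.** We answer this question up to one factor of $\log T$, for $T$ at least polynomial in $X$, $A$, and $m$ (Theorems 3.1 and 3.2). With at most $S$ states per layer, there are three regimes.

| Block length | Minimax regret |
|---|---|
| $m\le S$ | $L\sqrt{mXAT}$ |
| $S\le m\le SXA$ | $L\sqrt{SXAT}$ |
| $m\ge SXA$ | $L\sqrt{mT}$ |

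In the first regime, the histogram of a block is worth as much as one of its trajectories. In the second, making the blocks longer is free. In the third, the regret is what a batched learner pays even if it knows the transition.

For layers of equal size, the first breakpoint is $X/L$, the order of the block length of B²OMD. If the layer sizes are unrestricted, the middle rate is $LX\sqrt{AT}$. Thus the factor $\sqrt X$ that was recently removed from the bound of UOB-REPS becomes necessary once the links are hidden.

ProMD keeps the bias injection and the corrected loss estimate of B²OMD. It adds (i) confidence sets computed from unlinked counts; (ii) *probes*, which are random deterministic policies shared by a block, together with a projection that reduces their noise from order $X$ to order $S$; and (iii) a three-part regularizer, with one part each for the adversary, the estimation noise, and the movement of the estimated transition.

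### 1.1 Related Work

**Aggregated observations.** Estimating a Markov chain from population counts goes back to Miller (1952). Bernstein and Sheldon (2016) use the covariance of consecutive counts, which also underlies our estimate for $m\le S$. These works involve no control or regret. Esfandiari et al. (2022) study stochastic bandits in which rewards are summed over groups of at least $C$ users chosen by the learner. Their upper bound grows as $C$ and their lower bound as $\sqrt C$. We know of no earlier regret bound for MDPs in our feedback model.

**MDPs with restricted feedback.** Under aggregate bandit feedback (Efroni et al., 2021; Cohen et al., 2021), losses are summed along a trajectory that remains visible. We instead sum across trajectories. Zhuo et al. (2026) reveal only the total reward of an episode, and show that exponential dependence on the horizon is then necessary.

**Techniques.** Both Zhang (2026) and Li and Tsuchiya (2026) feed estimated transition errors to the online learner. Both combine entropy with a log-barrier, following Bubeck et al. (2018). Regressing successor values on visits is the idea of value-targeted regression (Ayoub et al., 2020). Our probes are a form of simultaneous perturbation (Spall, 1992), paired with a barrier as in Abernethy et al. (2008). Absorbing estimation bias into a negative regret term follows Agarwal et al. (2017), Lee et al. (2020), and Foster et al. (2020).

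## 2 Preliminaries

**Problem setting.** The $X$ states form layers $\mathcal X_0=\{x_0\},\mathcal X_1,\dots,\mathcal X_L=\{x_L\}$, each of size at most $S\le X$. The action set $\mathcal A$ has size $A\ge2$. For $h<L$, let $\mathcal Z_h=\mathcal X_h\times\mathcal A$. We write $z=(x,a)$ for a pair and $h(x)$ for the layer of $x$. The unknown transition $P$ assigns to each $z\in\mathcal Z_h$ a distribution on $\mathcal X_{h+1}$. An oblivious adversary fixes losses $\ell_t(z)\in[0,1]$ for $t\le T$.

The episodes are divided into consecutive blocks of length $m$, where $m$ divides $T$. Before a block, the learner chooses a Markov policy $\pi$, which is run independently in each of its episodes. After the block, the learner observes only, for every pair $z$,
$$n(z)=\sum_{t\in\text{block}}\mathbb 1\{z\text{ visited in }t\},\qquad o(z)=\sum_{t\in\text{block}}\ell_t(z)\,\mathbb 1\{z\text{ visited in }t\}.$$
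We put $n(x)=\sum_an(x,a)$ and $n(x_L)=m$.

**Occupancy measures, values, and regret.** Let $q^{P',\pi}$ give the probability of visiting a state $x$, a pair $z$, or a triple $(z,x')$ under the transition $P'$ and the policy $\pi$. An occupancy measure $q$ that is positive on pairs determines its policy and its transition $P^q$. We write $q(\cdot|x)$ and $q(\cdot|z)$ for the occupancies of the process started at $x$ or $z$. The value $V^{P',\pi}(x;f)$ is the expected sum of $f$ over the pairs visited from $x$ onward. If $\pi_{(t)}$ is the policy used in episode $t$, the regret is
$$\mathrm{Reg}=\mathbb E\sum_{t=1}^T\langle q^{P,\pi_{(t)}}-q^\star,\ell_t\rangle,$$
where $q^\star$ is the occupancy measure under $P$ of the best fixed policy.

**Other notation.** Inner products are over pairs. A function $\varphi$ on states is also read as the function $(x,a)\mapsto\varphi(x)$. We write $[P'\varphi](z)=\sum_{x'}P'(x'|z)\varphi(x')$. For a distribution $\nu$ on $\mathcal Z_h$, we write $[\nu P'](x')=\sum_z\nu(z)P'(x'|z)$. For a function $f$ on pairs, $f^\pi(x)=\sum_a\pi(a|x)f(x,a)$. The vectors $f|_h$ and $f|_{<h}$ keep the entries in layer $h$ and in earlier layers, respectively, and are zero elsewhere. For nonnegative vectors, $\mathbb H^2(u,v)=\sum_i(\sqrt{u_i}-\sqrt{v_i})^2$.

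Set $s=\min\{m,S\}$, $N=XAm$, and $\iota=\log T$. We assume $T\ge N$, since otherwise any learner has regret at most $N^2$. **We write $u\preceq v$ if $u\le N^Cv$ for an absolute constant $C$.** This notation is used only for lower-order terms.

**Three facts.** The following standard facts are proved in Appendix A. The last is a form of the equivalence between mixed and behavioral strategies (Kuhn, 1953).

**Lemma 2.1.** *Let $q=q^{P',\pi}$.*

*(a) If $\varphi(x_L)=0$, then $\langle q,P'\varphi-\varphi\rangle=-\varphi(x_0)$.*

*(b) If $c$ is a function on states and $V=V^{P',\pi}(\cdot;c)$, then $\sum_zq(z)\operatorname{Var}_{P'(\cdot|z)}(V)\le L\langle q,c^2\rangle$.*

*(c) Draw $a_x\sim\pi(\cdot|x)$ independently for all $x$, and let $\tau$ be a trajectory of the policy $x\mapsto a_x$. Then $\tau$ has the same law as under $\pi$. Moreover, $\mathbb E[\zeta\mid\tau]=\xi_\tau$, where*
$$\zeta(x,a)=\mathbb 1\{a_x=a\}-\pi(a|x),\qquad \xi_\tau(x,a)=\mathbb 1\{(x,a)\in\tau\}-\pi(a|x)\mathbb 1\{x\in\tau\}.$$

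## 3 Probed Occupancy Mirror Descent

We first locate where B²OMD needs trajectories (Section 3.1). We then explain what replaces them (Section 3.2), give the components (Section 3.3), and state the algorithm and our theorems (Section 3.4).

### 3.1 Review of B²OMD

B²OMD runs mirror descent over the occupancy measures of plausible transitions. Its iterate $\hat q=q^{\hat P,\pi}$ differs from the true occupancy measure $q=q^{P,\pi}$. It therefore estimates the shifted loss $\ell+P\varphi-\varphi$, where $\varphi$ approximates the value function of $\pi$. By Lemma 2.1(a), the shift leaves the regret unchanged. It also makes the error caused by $q-\hat q$ quadratic in $P-\hat P$, so this error is of lower order.

Trajectories enter twice. The confidence sets count visits to triples $(z,x')$. The estimate of $[P\varphi](z)$ averages the values of the states that followed $z$. For $m\ge2$, our feedback provides neither.

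### 3.2 General Idea: Probing a Whole Block

Given a value estimate $\hat V$, the *average* prediction error in layer $h$ is still observable:
$$Y_h=\frac1m\Big(\sum_{x\in\mathcal X_{h+1}}n(x)\hat V(x)-\sum_{z\in\mathcal Z_h}n(z)[\hat P\hat V](z)\Big).\tag{1}$$
To attribute it to individual pairs, we correlate it with fluctuations in the counts. When $m\le S$, the natural fluctuations suffice. For larger $m$ they are too small relative to the block, so we create our own. We draw one action per state from $\pi$ and use these actions throughout the block. By Lemma 2.1(c), such a *probe* has the same expected loss as $\pi$.

We group the blocks into rounds. Let $r=\lceil S/m\rceil$ and $M=rm$, so that $S\le M\le S+m$. A round has three phases of $r$ consecutive blocks each, and there are $K=\lfloor T/(3M)\rfloor$ rounds. In round $k$, the iterate is $\hat q_k=q^{\hat P_k,\pi_k}$. Let $q_k=q^{P,\pi_k}$, let $\bar\ell_k$ be the average loss function of the round, and let $\mathbb E_k$ condition on all earlier rounds. Then
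$$\mathrm{Reg}\le3ML+3M\,\mathbb E\sum_{k=1}^K\langle q_k-q^\star,\bar\ell_k\rangle.\tag{2}$$

Let $d_k$ be our estimate of a shifted loss $g_k=\bar\ell_k+P\chi_k-\chi_k$, where $\chi_k(x_L)=0$. Let $q^\circ$ be a fixed comparator near $q^\star$. By Lemma 2.1(a), the sum in (2) has the same expectation as
$$\underbrace{\sum_k\langle q_k-\hat q_k+q^\circ-q^\star,g_k\rangle}_{\text{Occ-Error}}+\underbrace{\sum_k\langle\hat q_k-q^\circ,g_k-\mathbb E_kd_k\rangle}_{\text{Est-Bias}}+\underbrace{\sum_k\langle\hat q_k-q^\circ,d_k\rangle}_{\text{OMD-Regret}}.\tag{3}$$
The first term will be of lower order. The second has no useful sign, and we cancel it with a bonus. The third gives the leading term.

### 3.3 Designing the Confidence Sets, the Estimates, and the Regularizer

The three phases of a round occur in a uniformly random order. In the *loss phase* and the *census phase*, the learner plays $\pi_k$. In the *probe phase*, it plays $\pi_k$ if $m\le S$. If $m>S$, it plays an independent probe drawn from $\pi_k$ in each block.

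**Confidence sets.** From the first census block of round $j$, set $\nu_{j,h}=n|_h/m$, and draw $y_{j,h}\in\mathcal X_{h+1}$ with probabilities $n(\cdot)/m$. Given the earlier rounds and $\nu_{j,h}$, this state has law $\nu_{j,h}P$. Define
$$\Lambda_{k,h}(P')=\sum_{j<k}\log[\nu_{j,h}P'](y_{j,h}),\qquad \beta=1+\log(2LT^6)+S^2A\log(ST+1).$$
Let $\mathcal C_k$ be the convex set of transitions $P'$ with $\Lambda_{k,h}(P')\ge\max\Lambda_{k,h}-\beta$ for every $h$. Take the range of each entry over $\mathcal C_k$ and widen it by $1/T$ on both sides. Let $\mathcal P_k$ be the set of transitions whose entries lie in these intervals. The decision set is
$$\mathcal Q_k=\{q=q^{P',\pi}:\ P'\in\mathcal P_k,\ q(z)\ge T^{-4}\text{ for all }z\}.$$
This is a polytope in the variables $q(z,x')$. It is nonempty: mix a member of $\mathcal C_k$ with the uniform transition at weight $1/T$, and use the uniform policy.

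**Loss and value estimates.** Let $O_k(z)$ be the sum of $o(z)/M$ over the loss phase, and let $\tilde q_k(x)$ be the sum of $n(x)/M$ over the census phase. Following Zhang (2026), with $\hat q_k$ in place of the upper occupancy bound, set
$$c_k(x)=\frac{\sum_aO_k(x,a)}{\hat q_k(x)+\gamma},\qquad \hat V_k=V^{\hat P_k,\pi_k}(\cdot;c_k),\qquad U_k^{\rm loss}(x,a)=O_k(x,a)\Big(1+\frac{\hat q_k(x)-\tilde q_k(x)}{\hat q_k(x)+\gamma}\Big).\tag{4}$$

**Probe estimate.** A probe affects $Y_h$ through its actions in all layers up to $h$. Correlating $Y_h$ with all these actions would give noise of order $X$. However, the earlier actions matter only through the distribution over $\mathcal X_h$, which has at most $S$ coordinates. For $x\in\mathcal X_h$, define
$$\hat\psi_x(y,a)=\mathbb 1\{h(y)<h\}\,\hat q_k(y,a)\big(\hat q_k(x|y,a)-\hat q_k(x|y)\big).$$
Let $\Pi_h$ be the orthogonal projection onto the span of these vectors. For each block of the probe phase, compute $Y_h$ by (1) with $(\hat P_k,\hat V_k)$, and set
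$$G_h=\begin{cases}\big(n-(m-1)\hat q_k\big)|_h&\text{if }m\le S,\\[2pt] \zeta|_h+\Pi_h\zeta&\text{if }m>S,\end{cases}\tag{5}$$
where $\zeta$ encodes the probe as in Lemma 2.1(c). Let $U_k^{\rm probe}$ be the average of $\sum_{h<L}Y_hG_h$ over the $r$ blocks. Our estimate is
$$d_k(z)=\frac{U_k^{\rm loss}(z)+U_k^{\rm probe}(z)}{\hat q_k(z)}+[\hat P_k\hat V_k-\hat V_k](z).\tag{6}$$

**Regularizer and bonus.** With $\lambda_k(z)=1+\sum_{j\le k}\hat q_j(z)$, let $D_k$ be the Bregman divergence of
$$\Psi_k(q)=\sum_z\Big(\frac{q(z)\log q(z)}{\eta_1}-\frac{\log q(z)}{\eta_2}+\lambda_k(z)\sum_{x'}\frac{q(z,x')^2}{q(z)}\Big).$$
The last part is convex, and its contribution to $D_k(q,q')$ is
$$\sum_z\lambda_k(z)\,q(z)\,\|P^q(\cdot|z)-P^{q'}(\cdot|z)\|_2^2.\tag{7}$$
The entropy will pay for the true losses, and the barrier for the noise. The term (7) pays for $\hat P_k\hat V_k-\hat V_k$, which affects stability only when the estimated transition moves. Finally, define the bonus
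$$b_k=\frac{w_k-w_{k-1}}{4\eta_2},\qquad w_k(z)=\max_{j\le k}\frac1{\hat q_j(z)},\qquad w_0=0.$$

### 3.4 Algorithm Overview and Guarantee

> **Algorithm 1: Probed Occupancy Mirror Descent (ProMD)**
>
> Set $\gamma=T^{-1/5}$, $\eta_1=\sqrt{M/T}$, and $\eta_2=\frac ML\sqrt{\frac{XA}{sT}}$. Let $\hat q_1$ have the uniform policy and the uniform transition.
>
> For $k=1,\dots,K$:
> 1. Extract $\pi_k$ and $\hat P_k$ from $\hat q_k$.
> 2. Play the loss, census, and probe phases in a uniformly random order.
> 3. Compute $d_k$ by (4)–(6), the bonus $b_k$, and the set $\mathcal Q_{k+1}$.
> 4. Set $\hat q_{k+1}=\arg\min_{q\in\mathcal Q_{k+1}}\{\langle q,d_k-b_k\rangle+D_k(q,\hat q_k)\}$.
>
> Play arbitrarily in the remaining blocks.

Each round requires dynamic programming, linear algebra, and polynomially many convex programs of polynomial size. As is customary, we treat these programs as solved exactly.

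**Theorem 3.1.** *There is an absolute constant $C$ such that ProMD satisfies*
$$\mathrm{Reg}=\mathcal O\Big(\big(L\sqrt{XA\min\{m,S\}T}+L\sqrt{mT}\big)\log T+(XAm)^C\Big).$$

**Theorem 3.2.** *Let $L,S\ge4$, $A\ge2$, $\max\{4L,2S\}\le X\le LS$, and $T\ge XAm^3$. For every learner, there is an instance with horizon $L$, at most $X$ states, and at most $S$ states per layer on which*
$$\mathrm{Reg}=\Omega\Big(L\sqrt{XA\min\{m,S\}T}+L\sqrt{mT}\Big).$$
*The first term is necessary even when the loss function is fixed and known. The second is necessary even when the transition is known.*

We prove Theorem 3.1 in Section 4 and Theorem 3.2 in Appendix C.

## 4 Analysis

Section 4.1 states the bounds needed for (3), and Section 4.2 combines them. The lemmas are proved in Appendix B.

We may assume $T\ge N^{C_0}$ for a large absolute constant $C_0$, since otherwise $\mathrm{Reg}\le LT\le N^{C_0+1}$. The constants hidden by $\preceq$ do not depend on $C_0$, which is chosen last.

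### 4.1 Bounding Each Term

**Confidence widths.** Let $\Delta_k=P-\hat P_k$. For a triple $e=(z,x')$ and $v\ge0$, define
$$F_{k,e}(v)=q_k(z)v^2+\frac{(q_k(z)v)^2}{q_k(x')+q_k(z)v},\qquad \varepsilon_k=\sum_eF_{k,e}\big(|\Delta_k(e)|\big),$$
with $0/0=0$. Always $\varepsilon_k\preceq1$. This quantity replaces the rowwise Hellinger width of B²OMD. In a histogram, a rare transition into $x'$ is masked by the other arrivals at $x'$, so the second term measures the error relative to all arrivals.

**Lemma 4.1.** *There is an event $\mathcal E$ of probability at least $1-T^{-6}$ on which $P\in\mathcal C_k$ for all $k\le K+1$ and $\sum_{k\le K}\varepsilon_k\preceq\iota^2$.*

Let $R_k(x)$ be the sum, over all trajectory prefixes ending at $x$, of the absolute difference between their probabilities under $(P,\pi_k)$ and $(\hat P_k,\pi_k)$. Let $\Gamma_k(x)=\sum_zq_k(z|x)\|\Delta_k(\cdot|z)\|_1$. These measure the transition error before and after $x$. The next three lemmas hold whether or not $\mathcal E$ occurs.

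**Lemma 4.2.** *In every round, omitting the index $k$, we have for every state $x$:*

*(a) $|q(x)-\hat q(x)|\le R(x)\preceq\sqrt{\varepsilon\min\{q(x),\hat q(x)\}}+\varepsilon$;*

*(b) $\sqrt{q(x)}\,\Gamma(x)\preceq\sqrt\varepsilon$ and $R(x)\Gamma(x)\preceq\varepsilon$;*

*(c) $\sum_z\hat q(z)\|\Delta(\cdot|z)\|_2^2\preceq\varepsilon$.*

**Bounding Occ-Error and Est-Bias.** Both terms are controlled by $\alpha_k=\sqrt{\gamma\varepsilon_k}+\varepsilon_k/\gamma$.

**Lemma 4.3.** *There is a function $\chi_k$, determined before round $k$ and with $\chi_k(x_L)=0$, such that $g_k=\bar\ell_k+P\chi_k-\chi_k$ satisfies*
$$\|g_k\|_\infty\preceq1/\gamma,\qquad|\langle q_k-\hat q_k,g_k\rangle|\preceq\alpha_k,\qquad\max_z\hat q_k(z)\,|\mathbb E_kd_k(z)-g_k(z)|\preceq\alpha_k.$$

**Bounding OMD-Regret.** Let $\ell_k'$ be the average loss function over the loss phase. Define the noise
$$\Xi_k(z)=U_k^{\rm loss}(z)+U_k^{\rm probe}(z)-\hat q_k(z)\ell_k'(z).$$
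Its second moment is where $s=\min\{m,S\}$ appears.

**Lemma 4.4.** *We have $\|\Xi_k\|_2\preceq1/\gamma$. For an absolute constant $C$,*
$$\mathbb E_k\|\Xi_k\|_2^2\le\frac{15L^2s\iota}M+\frac{N^C}{\gamma^2}\Big(\sqrt{\varepsilon_k}+\frac1T\Big).$$

Let $P_0$ be $P$ mixed with the uniform transition at weight $1/T$, and let $\pi^{\rm u}$ be the uniform policy. As in Zhang (2026), we use a shifted comparator,
$$q^\circ=(1-T^{-2})q^\star+T^{-2}q^{P_0,\pi^{\rm u}}.$$
It satisfies $q^\circ(z)\ge1/(SAT^3)\ge T^{-4}$. On $\mathcal E$, both $P$ and $P_0$ belong to every $\mathcal P_k$, so $q^\circ$ belongs to every $\mathcal Q_k$.

**Lemma 4.5.** *On $\mathcal E$, for an absolute constant $C$,*
$$\text{OMD-Regret}\le\mathcal O\Big(\frac{L\iota}{\eta_1}+\eta_1LK+\frac{XA\iota}{\eta_2}\Big)+2\eta_2\sum_k\|\Xi_k\|_2^2-\frac{\langle q^\circ,w_K\rangle}{4\eta_2}+\frac{N^C\iota^2}{\gamma^2}.$$

### 4.2 Proof of Theorem 3.1

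Each of the three terms in (3) has absolute value $\preceq T^5/\gamma$. Hence $\mathcal E^c$ contributes $\preceq1$ to their expectation.

On $\mathcal E$, Lemma 4.1 and Cauchy–Schwarz give $\sum_k\sqrt{\varepsilon_k}\preceq\sqrt T\iota$. It follows that $\sum_k\alpha_k\preceq T^{2/5}\iota^2$. Let $B=N^CT^{2/5}\iota^2$ for a sufficiently large absolute constant $C$. Lemma 4.3, together with $\|q^\circ-q^\star\|_1\le2L/T^2$ and $1/\hat q_k\le w_K$, gives
$$\text{Occ-Error}\le B,\qquad\text{Est-Bias}\le B+B\langle q^\circ,w_K\rangle.$$
Since $\eta_2\preceq T^{-1/2}$, a large enough $C_0$ ensures $B\le1/(4\eta_2)$. The negative term in Lemma 4.5 then cancels $B\langle q^\circ,w_K\rangle$.

We also have $\mathbb E\sum_k\sqrt{\varepsilon_k}\preceq\sqrt T\iota$, because $\varepsilon_k\preceq1$ on $\mathcal E^c$. Lemma 4.4 therefore yields
$$2\eta_2\,\mathbb E\sum_k\|\Xi_k\|_2^2\le\frac{30\eta_2KL^2s\iota}M+B.$$
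Substituting these bounds into (2), and using $K\le T/M$ and $B\le1/\eta_2$, we obtain
$$\mathrm{Reg}=\mathcal O\Big(ML+\frac{ML\iota}{\eta_1}+\eta_1LT+\frac{MXA\iota}{\eta_2}+\frac{\eta_2TL^2s\iota}M\Big)=\mathcal O\Big(\iota L\sqrt{MT}+\iota L\sqrt{XAsT}\Big).$$
Since $M\le m+X$, the theorem follows. ∎

## 5 Conclusion

We have determined, up to a logarithm, the minimax regret of adversarial MDPs observed through the visit counts and loss totals of blocks. Hiding the links between consecutive steps multiplies the term $L\sqrt{XAT}$ by $\sqrt{\min\{m,S\}}$.

The result concerns expected regret against an oblivious adversary. Its additive term is a polynomial whose degree we have not optimized, and it is larger than that of B²OMD when $m=1$. Because this polynomial involves $m$, our theorem does not cover the limit of an infinite population observed over a fixed number of blocks.

## Appendix A: Omitted Details in Section 2

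*Proof of Lemma 2.1.* Part (a) is the expectation of the telescoping sum $\sum_h(\varphi(x_{h+1})-\varphi(x_h))$.

For (b), consider the variables $c(x_h)+[P'V](z_h)-V(x_h)$ and $V(x_{h+1})-[P'V](z_h)$ in their order along a trajectory. They are martingale differences with sum $\sum_{h<L}c(x_h)-V(x_0)$. The left side of (b) is the total variance of those of the second kind. It is thus at most $\mathbb E(\sum_{h<L}c(x_h))^2\le L\langle q,c^2\rangle$.

For (c), no state is visited twice, so $a_x$ may be revealed when $x$ is reached. The trajectory then follows $\pi$. Given $\tau$, the choices at unvisited states retain their original laws. ∎

## Appendix B: Omitted Details in Section 4

### B.1 Proofs for Bounding Confidence Widths

*Proof of Lemma 4.1.* The first step is the standard analysis of likelihood confidence sets, as in Liu et al. (2022).

**Step 1: likelihood.** Fix a layer $h$ and omit it from the notation. For a nonnegative matrix $Q$ from $\mathcal Z_h$ to $\mathcal X_{h+1}$, define the function
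$$\mathcal D_j(Q)=\mathbb E_j\,\mathbb H^2(\nu_jQ,\nu_jP).$$
Round the entries of each transition up to multiples of $1/(ST)$. This gives at most $(ST+1)^{S^2A}$ matrices $Q$, with row sums at most $1+1/T$. For each, the ratio $Z_j=[\nu_jQ](y_j)/[\nu_jP](y_j)$ satisfies
$$\mathbb E_jZ_j\le e^{1/T},\qquad\mathbb E_j\sqrt{Z_j}\le1+\frac1{2T}-\frac{\mathcal D_j(Q)}2\le\exp\Big(\frac1{2T}-\frac{\mathcal D_j(Q)}2\Big).$$
Apply Ville's inequality to the two resulting supermartingales, and take a union bound over $Q$ and $h$. On an event $\mathcal E$ of probability at least $1-T^{-6}$, for all $k\le K+1$,
$$\Lambda_k(Q)\le\Lambda_k(P)+\beta,\qquad\sum_{j<k}\mathcal D_j(Q)\le\Lambda_k(P)-\Lambda_k(Q)+2\beta.$$
Rounding up does not decrease $\Lambda_k$, so the first inequality gives $P\in\mathcal C_k$. If $P'\in\mathcal C_k$ rounds to $Q$, then $\Lambda_k(Q)\ge\Lambda_k(P)-\beta$ and $\mathbb H^2(\nu P',\nu Q)\le1/T$. Hence
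$$\sum_{j<k}\mathcal D_j(P')\le6\beta+2\le8\beta.\tag{8}$$

**Step 2: single entries.** Fix $e=(z,x')$ in this layer and a transition $P'$, and let $v=|P'(e)-P(e)|$. Write $u=[\nu_jP](x')$ and $u'=[\nu_jP'](x')$. Then $u'-u$ is the mean of $m$ independent copies of $W=P'(x'|z')-P(x'|z')$, where $z'\sim q_j|_h$. Also,
$$\mathcal D_j(P')\ge\mathbb E_j\frac{(u'-u)^2}{2(u+u')}.$$
Since $u+u'\le2$ and $\mathbb E_j(u'-u)^2\ge\mathbb EW^2/m$, we get $\mathcal D_j(P')\ge q_j(z)v^2/(4m)$.

Next, let $t=\mathbb E|W|\ge q_j(z)v$. By Jensen's inequality, $\mathbb E|\sum_iW_i|$ is at least $m|\mathbb EW|$. Conditioning on $W_1$ shows that it is also at least $t-m|\mathbb EW|$. Thus $\mathbb E_j|u'-u|\ge t/(2m)$. Since $\mathbb E_j(u+u')\le2q_j(x')+t$, Cauchy–Schwarz gives
$$\mathcal D_j(P')\ge\frac{t^2}{16m^2(q_j(x')+t)}.$$
The right side increases with $t$. Together, the two bounds give
$$F_{j,e}(v)\le20m^2\,\mathcal D_j(P').\tag{9}$$

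**Step 3: summation.** Work on $\mathcal E$, fix $e$, and let $v_k=|\Delta_k(e)|$. The function $F_{j,e}$ is nondecreasing, with $F_{j,e}(4v)\le16F_{j,e}(v)$ and $F_{j,e}(v)\le2v$ for $v\le1$. The rounds with $v_k<2/T$ therefore contribute at most $4$ to $\sum_kF_{k,e}(v_k)$.

If $v_k\ge2/T$, some $P'\in\mathcal C_k$ has $|P'(e)-P(e)|\ge v_k/2$. By (8) and (9),
$$\sum_{j<k}F_{j,e}(v_k/2)\le160m^2\beta.$$
Split these rounds into $\mathcal O(\iota)$ groups, within each of which $v_k$ varies by a factor of at most two. Applying the last display to the final round of a group shows that the group contributes at most $2+16\cdot160m^2\beta$. Since $\beta\preceq\iota$, summing over groups and triples proves the lemma. ∎

*Proof of Lemma 4.2.* For $t=q(z)|\Delta(x'|z)|$, the definition of $\varepsilon$ gives $t^2\le\varepsilon(q(x')+t)$. Hence
$$q(z)|\Delta(x'|z)|\le\sqrt{\varepsilon q(x')}+\varepsilon.\tag{10}$$
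Sum this over $z\in\mathcal Z_h$. Then use $(\sqrt u-\sqrt v)^2\le\min\{|u-v|,(u-v)^2/v\}$ with $v=q(x')$, taking the first bound if $v\le\varepsilon$ and the second otherwise. This gives $\mathbb H^2(q|_h\hat P,q|_hP)\preceq\varepsilon$. The two measures $q$ and $\hat q$ share a policy, so the triangle and data-processing inequalities give
$$\mathbb H(\hat q|_{h+1},q|_{h+1})\le\mathbb H(\hat q|_h,q|_h)+\mathbb H(q|_h\hat P,q|_hP).$$
Summing over layers yields
$$\big|\sqrt{q(x)}-\sqrt{\hat q(x)}\big|\preceq\sqrt\varepsilon.\tag{11}$$

For (a), the first inequality is the triangle inequality. Replacing $P$ by $\hat P$ one step at a time in the probability of each prefix gives
$$R(x)\le\sum_{z,x'}q(z)|\Delta(x'|z)|\,\hat q(x|x')\preceq\sum_{x'}\big(\sqrt{\varepsilon\hat q(x')}+\varepsilon\big)\hat q(x|x')\preceq\sqrt{\varepsilon\hat q(x)}+\varepsilon.$$
Here we used (10), (11), and $\hat q(x')\hat q(x|x')^2\le\hat q(x)$. By (11), the same bound holds with $q(x)$ in place of $\hat q(x)$.

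For (b), we have $\sqrt{q(x)}\,q(z|x)\le\sqrt{q(z)}$ and $\sqrt{q(z)}\,|\Delta(x'|z)|\le\sqrt\varepsilon$. These give the first claim. The second follows from the first, part (a), and $\Gamma\le2L$.

For (c), combine $\hat q(z)\preceq q(z)+\varepsilon$, which follows from (11), with the definition of $\varepsilon$. ∎

### B.2 Proofs for Bounding Occ-Error and Est-Bias

*Proof of Lemma 4.3.* We omit $k$, and all expectations are conditional on the earlier rounds. Given their order, the three phases are independent. The laws of the census counts, the probes, and the probe trajectories do not depend on that order. Hence $O$, $\tilde q$, and the probe data are independent. Each episode lies in the loss phase with probability $1/3$, so $\mathbb EO(z)=q(z)\bar\ell(z)$.

**The loss estimate.** Let $\rho(x)=1-q(x)/(\hat q(x)+\gamma)$. Then $\mathbb Ec=(1-\rho)\bar\ell^\pi$, and
$$\mathbb EU^{\rm loss}(x,a)-\hat q(x,a)\bar\ell(x,a)=\pi(a|x)\bar\ell(x,a)\big(q(x)-\hat q(x)\big)\rho(x).$$
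This has absolute value $\preceq\alpha$, because Lemma 4.2(a) gives
$$R(x)|\rho(x)|\le\frac{\gamma R(x)+R(x)^2}{\hat q(x)+\gamma}\preceq\sqrt{\gamma\varepsilon}+\frac\varepsilon\gamma=\alpha.\tag{12}$$

**The probe estimate.** Let $\varphi=\mathbb E\hat V=V^{\hat P,\pi}(\cdot;\mathbb Ec)$, so that $0\le\varphi\le L/\gamma$. Let $f=\Delta\varphi$. Define
$$W=\begin{cases}0&\text{if }m\le S,\\V^{P,\pi}(\cdot;f)&\text{if }m>S,\end{cases}\qquad f'=f+PW-W.$$
In the second case, $f'$ is the advantage function of $\pi$ for the loss $f$. Since $|f(z)|\le(L/\gamma)\|\Delta(\cdot|z)\|_1$, in both cases
$$|f|^\pi(x)+|f'|^\pi(x)\le3L\,\Gamma(x)/\gamma.\tag{13}$$
We claim that
$$|\mathbb EU^{\rm probe}(z)-q(z)f'(z)|\preceq\varepsilon/\gamma.\tag{14}$$

Consider one block of the probe phase, and let $z_{i,h}$ be the pair visited in layer $h$ of its $i$-th episode. Condition on $\hat V$, the probe if there is one, and the block's trajectories through the actions of layer $h$. This fixes $G_h$, and $Y_h$ has conditional mean $\frac1m\sum_i[\Delta\hat V](z_{i,h})$. By independence from $\hat V$ and symmetry among the episodes,
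$$\mathbb E[Y_hG_h]=\mathbb E[f(z_{1,h})G_h].$$

If $m\le S$, the episodes are independent. For $z\in\mathcal Z_h$, we get
$$\mathbb EU^{\rm probe}(z)=q(z)f(z)+(m-1)\big(q(z)-\hat q(z)\big)\langle q|_h,f\rangle.$$
Lemma 4.2 gives $|q(z)-\hat q(z)|\preceq\sqrt\varepsilon$ and $|\langle q|_h,f\rangle|\le L\Gamma(x_0)/\gamma\preceq\sqrt\varepsilon/\gamma$. This proves (14) in this case.

If $m>S$, let $\tau$ be the first trajectory of the block. By Lemma 2.1(c), $\mathbb E[Y_hG_h]=u_h+\Pi_hv_h$, where
$$u_h=\mathbb E\big[f(z_{1,h})\,\xi_\tau|_h\big],\qquad v_h=\mathbb E\big[f(z_{1,h})\,\xi_\tau|_{<h}\big].$$
Without the projections, the sum would be exact, since the Markov property gives
$$\sum_h(u_h+v_h)(y,a)=\mathbb E\Big[\xi_\tau(y,a)\sum_{h\ge h(y)}f(z_{1,h})\Big]=q(y,a)f'(y,a).$$
To bound their effect, write
$$v_h=\sum_{x\in\mathcal X_h}f^\pi(x)\psi_x,\qquad\psi_x=\mathbb E\big[\mathbb 1\{x\in\tau\}\,\xi_\tau|_{<h}\big].$$
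The same expectation under $\hat P$ equals $\hat\psi_x$. The vector $\xi_\tau|_{<h}$ has entries in $[-1,1]$ and depends only on the prefix ending at $x$. Therefore $\|\psi_x-\hat\psi_x\|_\infty\le R(x)$. Since $\Pi_h\hat\psi_x=\hat\psi_x$, we conclude from (13) and Lemma 4.2(b) that
$$\|(I-\Pi_h)v_h\|_2\le\sum_{x\in\mathcal X_h}|f^\pi(x)|\,\|\psi_x-\hat\psi_x\|_2\preceq\varepsilon/\gamma.$$
This proves (14).

By (13) and Lemma 4.2, $|q(z)-\hat q(z)|\,|f'(z)|\preceq\varepsilon/\gamma$. So (14) also holds with $\hat q$ in place of $q$.

**The shifted loss.** Take $\chi=\varphi+W$. Then
$$g=\bar\ell+\hat P\varphi-\varphi+f',$$
and $\|g\|_\infty\preceq1/\gamma$. Comparing with (6), the bounds above give $\hat q(z)|\mathbb Ed(z)-g(z)|\preceq\alpha$.

Finally, the Bellman equation gives $(\hat P\varphi-\varphi)^\pi=-\mathbb Ec$, so $g^\pi=\rho\bar\ell^\pi+(f')^\pi$. By (12), (13), and Lemma 4.2(b),
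$$|\langle q-\hat q,g\rangle|\le\sum_{x\ne x_L}R(x)\big(|\rho(x)|+|f'|^\pi(x)\big)\preceq\alpha.\qquad∎$$

### B.3 Proofs for Bounding OMD-Regret

*Proof of Lemma 4.4.* We omit $k$. The uniform bound follows from $O\le1$, $|Y_h|\le L/\gamma$, and $\|G_h\|_2\preceq1$.

Let $\hat{\mathbb E}$ be the expectation when this round is run under $\hat P$ instead of $P$. Couple the two rounds with the same order, probes, and action randomness, and with maximally coupled transitions. They differ with probability at most $3M\,\Gamma(x_0)\preceq\sqrt\varepsilon$. Thus
$$\big|\mathbb E\|\Xi\|_2^2-\hat{\mathbb E}\|\Xi\|_2^2\big|\preceq\sqrt\varepsilon/\gamma^2.$$

It remains to work under $\hat P$. Condition on the order of the phases, and write
$$\Xi(x,a)=\big(O(x,a)-\hat q(x,a)\ell'(x,a)\big)+O(x,a)\frac{\hat q(x)-\tilde q(x)}{\hat q(x)+\gamma}+U^{\rm probe}(x,a).$$
Given the loss phase, the last two parts are independent and centered. The three parts are therefore orthogonal. The first contributes at most $\sum_z\hat q(z)/M=L/M$.

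The quantity $M\sum_aO(x,a)$ is at most a $\mathrm{Bin}(M,\hat q(x))$ variable. Since $M\ge S$,
$$\hat{\mathbb E}\langle\hat q,c^2\rangle\le\sum_{x\ne x_L}\hat q(x)\frac{\hat q(x)^2+\hat q(x)/M}{(\hat q(x)+\gamma)^2}\le L+\frac{LS}M\le2L.\tag{15}$$
As $\operatorname{Var}\tilde q(x)\le\hat q(x)/M$, the second part contributes at most $\hat{\mathbb E}\langle\hat q,c^2\rangle/M\le2L/M$.

For the third part, let $\sigma^2(z)=\operatorname{Var}_{\hat P(\cdot|z)}(\hat V)$. Given $\hat V$, the vectors $Y_hG_h$ are martingale differences across layers and blocks. Under the conditioning used in Appendix B.2, $Y_h$ has variance $m^{-2}\sum_i\sigma^2(z_{i,h})$. By symmetry,
$$\hat{\mathbb E}\|U^{\rm probe}\|_2^2=\frac1M\sum_h\hat{\mathbb E}\big[\sigma^2(z_{1,h})\|G_h\|_2^2\big].\tag{16}$$
Lemma 2.1(b, c) and (15) give $\sum_h\hat{\mathbb E}\sigma^2(z_{1,h})\le2L^2$.

If $m\le S$, then $G_h$ is the unit vector at $z_{1,h}$ plus $m-1$ independent centered vectors, each with second moment at most one. Given $z_{1,h}$ and $\hat V$, its second moment is at most $m$. So (16) is at most $2L^2m/M$.

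If $m>S$, then $\|G_h\|_2^2\le2S+\|\Pi_h\zeta\|_2^2$. The covariance of $\zeta$ has operator norm at most one, so $\mathbb E\|\Pi_h\zeta\|_2\le\sqrt{\operatorname{tr}\Pi_h}\le\sqrt S$. Changing one action $a_y$ changes $\|\Pi_h\zeta\|_2$ by at most
$$\Big(2\sum_a(\Pi_h)_{(y,a),(y,a)}\Big)^{1/2}.$$
The squares of these bounds sum to at most $2S$. By McDiarmid's inequality, $\|\Pi_h\zeta\|_2\le\sqrt S+\sqrt{S\iota}$ with probability at least $1-1/T$. In that event, $\|G_h\|_2^2\le6S\iota$. So (16) is at most $12L^2S\iota/M$, plus a term $\preceq1/(\gamma^2T)$ from the exceptional events. Adding the three parts proves the lemma. ∎

*Proof of Lemma 4.5.* Since $q^\circ\in\mathcal Q_{k+1}$, the optimality condition for the update gives
$$\langle\hat q_k-q^\circ,d_k-b_k\rangle\le\underbrace{D_k(q^\circ,\hat q_k)-D_k(q^\circ,\hat q_{k+1})}_{\text{penalty}}+\underbrace{\langle\hat q_k-\hat q_{k+1},d_k-b_k\rangle-D_k(\hat q_{k+1},\hat q_k)}_{\text{stability}}.$$

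**Bonus.** We have $4\eta_2\hat q_k(z)b_k(z)=1-w_{k-1}(z)/w_k(z)\in[0,1]$. These numbers sum over $k$ to at most $1+\log(w_K(z)/w_1(z))\le5\iota$. Therefore
$$\sum_k\langle\hat q_k,b_k\rangle\le\frac{5XA\iota}{4\eta_2},\qquad\sum_k\langle q^\circ,b_k\rangle=\frac{\langle q^\circ,w_K\rangle}{4\eta_2}.\tag{17}$$

**Penalty.** By (7), with $\lambda_0=1$, the penalties sum to at most
$$D_0(q^\circ,\hat q_1)+\sum_{k,z}\hat q_k(z)q^\circ(z)\|P^{q^\circ}(\cdot|z)-\hat P_k(\cdot|z)\|_2^2.$$
Since $\hat q_1$ is uniform in each layer and $q^\circ(z)\ge T^{-4}$, the first term is at most $L\iota/\eta_1+4XA\iota/\eta_2+2L$. Each row of $P^{q^\circ}$ lies between the corresponding rows of $P$ and $P_0$, so it is within $2/T$ of the row of $P$. Lemmas 4.1 and 4.2(c) then show that the second term is $\preceq\iota^2$.

**Stability.** With entrywise products and quotients, write
$$d_k-b_k=\ell_k'+\frac{\Xi_k-\hat q_kb_k}{\hat q_k}+(\hat P_k\hat V_k-\hat V_k).$$
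We pair these three summands with the three parts of $D_k$. For $u,v>0$, maximizing over $u$ shows that
$$(v-u)\ell-\frac1{\eta_1}\Big(u\log\frac uv-u+v\Big)\le\frac v{\eta_1}\big(e^{-\eta_1\ell}-1+\eta_1\ell\big)\le\frac{\eta_1v\ell^2}2\qquad(\ell\ge0),$$
$$\Big(1-\frac uv\Big)y-\frac1{\eta_2}\Big(\frac uv-1-\log\frac uv\Big)\le y-\frac{\log(1+\eta_2y)}{\eta_2}\le\eta_2y^2\qquad(\eta_2y\ge-\tfrac12).$$
By the first inequality, the first summand contributes at most $\eta_1L/2$.

For the second summand, $\eta_2\|\Xi_k\|_\infty\preceq T^{-3/10}$, so $\eta_2\|\Xi_k\|_\infty\le1/4$ when $C_0$ is large. Also $\eta_2\hat q_kb_k\le1/4$. The second inequality thus applies, and the contribution is at most $2\eta_2\|\Xi_k\|_2^2+\frac12\langle\hat q_k,b_k\rangle$.

For the third summand, Lemma 2.1(a) gives
$$\langle\hat q_k-\hat q_{k+1},\hat P_k\hat V_k-\hat V_k\rangle=\langle\hat q_{k+1},(\hat P_{k+1}-\hat P_k)\hat V_k\rangle.$$
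After subtracting (7) and completing the square, this is at most
$$\|\hat V_k\|_2^2\sum_z\frac{\hat q_{k+1}(z)}{4\lambda_k(z)}.$$
Since $\hat q_{k+1}(z)/\lambda_k(z)\le2\log(\lambda_{k+1}(z)/\lambda_k(z))$, the sum over $k$ is $\preceq\iota/\gamma^2$. Adding the penalty, the stability, and (17) proves the lemma. ∎

## Appendix C: Proof of the Lower Bound

### C.1 Comparing Two Counts

The next lemma measures how well $j$ altered coins hide among $u$ coins when only the total is seen. Its proof uses the second-moment method for mixtures (Ingster and Suslina, 2003).

**Lemma C.1.** *Let $0<p\le1/4$, $0\le\delta\le p/(4m)$, $1\le u\le m$, and $0\le j\le u$. Then*
$$\mathrm{KL}\big(\mathrm{Bin}(u,p)\,\big\|\,\mathrm{Bin}(u-j,p)*\mathrm{Bin}(j,p+\delta)\big)\le\frac{4\delta^2j^2}{pu}.$$

*Proof.* By data processing, it suffices to compare two laws of $u$ coins $B_i$. Under the first, all have bias $p$. Under the second, a uniformly random set $I$ of size $j$ has bias $p+\delta$. The likelihood ratio is
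$$Z=\mathbb E_I\prod_{i\in I}\Big(1+\frac{\delta(B_i-p)}{p(1-p)}\Big)\ge(1-2\delta)^m\ge\frac12.$$
Let $\vartheta=\delta^2/(p(1-p))\le2\delta^2/p$, and let $I'$ be an independent copy of $I$. A given set of size $i$ lies in $I'$ with probability at most $(j/u)^i$. Under the first law, therefore,
$$\mathbb EZ^2=\mathbb E(1+\vartheta)^{|I\cap I'|}\le(1+\vartheta j/u)^j\le1+2\vartheta j^2/u,$$
where the last step uses $\vartheta j^2/u\le1$. For $t\ge1/2$, we have $-\log t\le1-t+(1-t)^2$. Since $\mathbb EZ=1$, the divergence $\mathbb E[-\log Z]$ is at most $\mathbb EZ^2-1$. ∎

### C.2 Proof of Theorem 3.2

It suffices to prove the two terms separately.

**Construction for the first term.** Let $J=\lfloor X/(2S)\rfloor$ and $D=S-2$. Then $1\le J\le L/2$ and $X/8\le JD\le X$. Set
$$p=\frac1{4J},\qquad\delta=\frac1{16}\sqrt{\frac{AD\min\{m,D\}}{JT}}.$$
The assumption $T\ge XAm^3$ gives $\delta\le p/(4m)$.

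Each of the layers $1,\dots,J$ has $D$ *decision* states, one *idle* state, and one *safe* state. Each of the layers $J+1,\dots,L-1$ has a safe state and a *costly* state. There are at most $JS+2L\le X$ states in all. The loss is one at costly states and zero elsewhere. Safe states lead to safe states, and costly states to costly states, until the episode ends.

The *live distribution* of a layer $h\le J$ gives mass $1/2$ to the idle state and $1/(2D)$ to each decision state. From $x_0$, the process moves to the live distribution of layer 1. Each decision state $x$ has a hidden action $\theta_x$. From an idle or decision state, the process exits to the next safe state with probability $p$, or with probability $p+\delta$ if it plays the hidden action of a decision state. Otherwise it moves to the next live distribution, or to the costly state if it is in layer $J$. We draw the $\theta_x$ independently and uniformly.

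**Regret of a policy.** Let $u_h=\frac1{2D}\sum_x\pi(\theta_x|x)\le\frac12$, where the sum is over the decision states of layer $h$. The expected loss of $\pi$ is
$$(L-1-J)\prod_{h=1}^J(1-p-\delta u_h).$$
Expand the product around $u_h=1/2$, where all terms of the expansion are nonnegative. Since $L-1-J\ge L/4$ and $(1-2p)^{J-1}\ge1/2$, the excess loss of $\pi$ is at least
$$\frac{L\delta}8\sum_h\Big(\frac12-u_h\Big)=\frac{L\delta}{16D}\sum_{x\text{ decision}}\big(1-\pi(\theta_x|x)\big).\tag{18}$$

**Information about one state.** Fix a decision state $x$ and all other hidden actions. Let $\mathbb P_a$ be the law of the learner's policies and observations when $\theta_x=a$. Let $\mathbb P_0$ be their law when $x$ has no hidden action.

Given the policy of a block, its count vectors form a Markov chain over the layers, and they determine the loss totals. Under $\mathbb P_0$ and $\mathbb P_a$, this chain differs only in the number of exits from the layer of $x$. Let $u$ be the number of episodes at $x$ or at the idle state of that layer. The number of exits among these episodes follows the two laws of Lemma C.1, with $j=n(x,a)$. The other exits are conditionally independent of these and have the same law in both cases.

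Given $u\ge1$, the count $n(x)$ is $\mathrm{Bin}(u,1/(D+1))$, whatever the policy. Hence
$$\mathbb E_0\Big[\sum_a\frac{n(x,a)^2}u\,\Big|\,u\Big]\le\mathbb E_0\Big[\frac{n(x)^2}u\,\Big|\,u\Big]\le\frac1D+\frac m{D^2}.$$
Blocks with $u=0$ contribute nothing. The chain rule over the $T/m$ blocks now gives
$$\sum_a\mathrm{KL}(\mathbb P_0\|\mathbb P_a)\le\frac Tm\cdot\frac{4\delta^2}p\Big(\frac1D+\frac m{D^2}\Big)\le\frac{8\delta^2T}{pD\min\{m,D\}}=\frac A8.$$

Let $f_a=\frac1T\sum_t\pi_{(t)}(a|x)$. By the inequalities of Pinsker and Jensen,
$$\frac1A\sum_a\mathbb E_af_a\le\frac1A+\sqrt{\frac1{2A}\sum_a\mathrm{KL}(\mathbb P_0\|\mathbb P_a)}\le\frac34.$$
Summing (18) over the episodes and the $JD$ decision states, the regret averaged over $\theta$ is at least
$$\frac{LJ\delta T}{64}=\frac L{1024}\sqrt{JDA\min\{m,D\}T}\ge\frac L{4096}\sqrt{XA\min\{m,S\}T}.$$

**The second term.** This is the usual batching argument. Let the first action select one of two disjoint deterministic chains. In each block, an independent fair coin gives loss one to all states of one chain and zero to the other. Every learner has expected loss $(L-1)T/2$. A sum of $T/m$ random signs has expected absolute value at least $\sqrt{T/(2m)}$. The better chain in hindsight therefore has expected loss at most $(L-1)\big(T/2-\sqrt{mT/8}\big)$. Some realization of the coins gives regret at least $(L-1)\sqrt{mT/8}$. ∎
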